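\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{assGP}{Assumption (GP)}
\newtheorem*{assV}{Assumption (V)}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bx}{\mathbf x}
\newcommand{\bc}{\mathbf c}
\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bC}{\mathbf C}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bI}{\mathbf I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
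\DeclareMathOperator{\Ent}{Ent}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The Price of a Suboptimal Agent in Two-Stage Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meta-learner repeatedly picks one of $K$ learning agents, which then sees a
context and acts in its own environment. Existing guarantees charge regret
$\gamma/\Delta$ for an environment that is suboptimal by $\Delta$, where
$\gamma$ is the maximum information gain. For Gaussian process priors with any
H\"older continuous kernel, we lower this price to
$\widetilde O(\sqrt{\kappa\gamma}/\Delta)$, where $\kappa\le\gamma$ is the
information gain at a single frozen context. The environment is visited
$\widetilde O(\kappa/\Delta^2)$ times. With finitely many actions, this count
does not depend on the context space, even if no good policy can be learned
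within the horizon. Both bounds are optimal in the worst case up to logarithms.
Neither can be reached with GP-UCB agents, or by any algorithm in the
frequentist setting. For Mat\'ern priors of any smoothness and dimension, we
obtain polylogarithmic expected selection regret. Finally, when the context laws
are known, plain Thompson sampling has expected selection regret
$O(\sqrt{mK\log K/t})$ at every round $t$, for $m$ actions and any jointly
Gaussian prior.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study how to share rounds among $K$ learning agents, each attached to its own
environment. In every round, a meta-learner picks an agent-environment pair.
Only then does the agent see a context, act, and collect a noisy reward. The
value $\mu_i$ of pair $i$ is the mean reward of its best policy, and $\Delta_i$
is its distance to the largest value. This model comes from \citet{coca} and
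\citet{frieren}, who use it to choose among causal policy scopes and among model
classes.

Low rewards do not tell a poor environment from an untrained agent. The
Meta-Frieren rule of \citet{frieren} settles the matter by waiting. It adds the
agent's regret bound to the observed rewards, and is guaranteed to abandon pair
$i$ once the agent has learned to act within about $\Delta_i$ of its optimum.
Under a Gaussian process prior with information gain $\gamma$, this takes about
$\gamma/\Delta_i^2$ visits. With two actions and a Mat\'ern-$\nu$ dependence on
a $d$-dimensional context, that is $\Delta_i^{-2-d/\nu}$ visits to an
environment that will be discarded. Must an agent be trained before it can be
rejected, and what does rejecting it cost?

We answer both questions. The answers involve the information gain $\kappa$ of
the kernel when the context is held fixed. For $m$ actions and $n$ visits,
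$\kappa=O(m\log n)$ for every kernel, while $\gamma$ can be linear in $n$. The
table gives the number of visits to a suboptimal pair and the total regret
incurred during those visits. It omits logarithms and confidence widths.

\begin{center}
\begin{tabular}{llcc}
\toprule
Setting & Result & Visits & Regret\\
\midrule
Gaussian prior, Meta-Frieren & known upper bound
  & $\gamma/\Delta^2$ & $\gamma/\Delta$\\
Gaussian prior, our method & upper bound, Thm.~\ref{th:general}
  & $\kappa/\Delta^2$ & $\sqrt{\kappa\gamma}/\Delta$\\
Gaussian prior, any algorithm & lower bound, Thm.~\ref{th:lower}(a)
  & $\kappa/\Delta^2$ & $\sqrt{\kappa\gamma}/\Delta$\\
Gaussian prior, GP-UCB agents & lower bound, Thm.~\ref{th:lower}(b)
  & $\gamma/\Delta^2$ & $\gamma/\Delta$\\
RKHS ball, any algorithm & lower bound, Thm.~\ref{th:lower}(c)
  & $\gamma/\Delta^2$ & $\gamma/\Delta$\\
\bottomrule
\end{tabular}
\end{center}

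Our upper bound holds with high probability, uniformly over time, and for
unknown context laws. The agents keep the regret guarantee of GP-UCB up to a
logarithm, and the meta-learner does not need to know that guarantee. The last
line of the table shows that the Bayesian and frequentist versions of the
problem are separated by a polynomial factor in $\gamma$.

The reason for the gain is that $\mu_i$ is the supremum of a Gaussian process
indexed by policies. The size of the policy class affects the posterior mean of
this supremum, which is determined by the data and the context law. It does not
enter the bound on its fluctuations, which involves only the posterior variance
of one policy at a time. Our main technical step is a potential argument. It
shows that a low-regret agent can reduce the variance attached to the unknown
optimal policy at rate $\kappa/n$, without identifying that policy.

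We give two further results. For Mat\'ern priors with continuous actions, even
$\kappa$ can be removed, and the expected regret due to selecting suboptimal
pairs is $K\,\mathrm{polylog}(KT)$ (Theorem~\ref{th:matern}). When the context
laws are known, Thompson sampling achieves context-free selection regret without
any tuning, for arbitrarily correlated environments (Theorem~\ref{th:ts}).

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem}
states the model. Section~\ref{sec:method} presents the selection rule and its
general guarantee, which Section~\ref{sec:agents} applies to two kinds of
agents. Section~\ref{sec:ts} treats Thompson sampling and
Section~\ref{sec:lower} gives the lower bounds.

\paragraph{Notation}
Contexts and actions are written in bold. We set $[n]=\{1,\dots,n\}$ and write
$|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of a reproducing
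kernel Hilbert space (RKHS), and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a
random variable. The positive constants $C$ and $c$ may change from line to
line. Unless stated otherwise, they depend only on the noise level $\sigma$. We
drop the index $i$ when a single pair is under discussion.

\section{Related Work}\label{sec:related}

The closest results are those of \citet{coca} and \citet{frieren}. Both use
GP-UCB agents \citep{srinivas,krause}, and in both the gap-dependent term is of
order $\beta_T\gamma_T\sum_i\Delta_i^{-1}$, with $\beta_T$ the exploration
parameter. Methods for combining bandit algorithms
\citep{agarwal,arora,afshar} also measure the cost of selection through the
regret of the base learners. \citet{buckingham} study two-stage Bayesian
optimization in which the experimenter chooses the contexts, and prove
consistency.

\citet{kong} and \citet{lee} ask whether an optimal value can be estimated
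faster than an optimal policy. For linear models and suitable context laws, they
obtain sample sizes sublinear in the dimension. Without such structure,
nonsmooth functionals are almost as hard to estimate as the whole function
\citep{lepski,cailow}. Theorem~\ref{th:lower}(c) carries their moment-matching
construction over to our protocol.

\citet{qin} prove bounds for a variant of Thompson sampling that do not depend
on the context dimension, when the goal is the arm with the best
context-averaged reward. This corresponds to one action per pair, so that
$\mu_i$ is linear in the rewards and no policy has to be learned.
Theorem~\ref{th:ts} allows a second stage. It has the form of the bound of
\citet{russo}, with the entropy of the optimal policy replaced by that of the
optimal index. Its proof combines the decoupling argument of \citet{zhang} with
a Gaussian exponential inequality of the type introduced by \citet{vitale}.

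Several other tools are borrowed. Posterior quantiles were used as indices by
\citet{kaufmann}. Experimental design on a set of plausible actions appears in
\citet{camilleri} and \citet{li}, and local regression on a partition in
\citet{janz} and \citet{liu}. \citet{scarlett}, \citet{iwazaki} and
\citet{takeno} exploit the small size of the near-optimal set of a sample path,
for smooth paths without contexts.

\section{A Two-Stage Learning Problem}\label{sec:problem}

Pair $i\in[K]$ has a compact action space $\mathfrak X_i$ and a compact context
space $\mathfrak C_i$, possibly finite, with
$\mathfrak Z_i:=\mathfrak X_i\times\mathfrak C_i\subseteq[0,1]^{d_i}$. It also
has an unknown context law $P_i$ and a reward function
$f_i:\mathfrak Z_i\to\mathbb R$.

\begin{framed}\noindent
In round $t=1,2,\dots$, the meta-learner picks $I_t\in[K]$ from the past data. A
context $\bC_t\sim P_{I_t}$ is then revealed. Agent $I_t$ picks an action
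$\bX_t$ and receives $f_{I_t}(\bX_t,\bC_t)+\varepsilon_t$.
\end{framed}

\begin{assGP}
Each $f_i$ is a centered Gaussian process with continuous paths and known kernel
$k_i$, and $k_i(\bz,\bz)\le1$. For some $A_i\ge1$ and $\vartheta_i\in(0,1]$,
\begin{equation}\label{eq:holder}
\|f_i(\bz)-f_i(\bz')\|_{L^2}\le A_i\|\bz-\bz'\|_\infty^{\vartheta_i}.
\end{equation}
The noise variables are $\mathcal N(0,\sigma^2)$. The contexts and noise
variables attached to the successive visits to all pairs are mutually
independent, and independent of $(f_1,\dots,f_K)$.
\end{assGP}

After rescaling the domains, this is weaker than Assumption (BS) of
\citet{frieren}. As in that work, maximizers are chosen measurably.

\paragraph{Regret definition}
A policy is a measurable map $\pi:\mathfrak C_i\to\mathfrak X_i$. Let
$f_i^\star(\bc)=\max_{\bx}f_i(\bx,\bc)$, let $\pi_i^\star$ be a policy attaining
this maximum, and let $\gap_i(\bx,\bc)=f_i^\star(\bc)-f_i(\bx,\bc)$. Set
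\[
\mu_i=\int f_i^\star\,\dd P_i,\qquad
\Delta_i=\max_k\mu_k-\mu_i,\qquad
\cI^\star=\{i:\Delta_i=0\}.
\]
Let $N_i(T)$ count the visits to pair $i$ up to round $T$. Let
$\bZ_{i,j}=(\bX_{i,j},\bC_{i,j})$ be the point evaluated at its $j$th visit, and
let $\cR_{i,n}=\sum_{j\le n}\gap_i(\bZ_{i,j})$. The regret of \citet{frieren} is
\[
\cR(T)=\sum_i\Delta_iN_i(T)+\sum_i\cR_{i,N_i(T)}.
\]
We call the first sum the \emph{selection regret}. The \emph{price} of a
suboptimal pair is $\Delta_iN_i(T)+\cR_{i,N_i(T)}$.

\paragraph{Complexity at a frozen context}
Let $\mathbf K_i(\bz_{1:n})$ be the Gram matrix of $k_i$. The maximum
information gain is
\[
\gamma_{i,n}=\sup_{\bz_{1:n}}\tfrac12\log\det
\big(\bI+\sigma^{-2}\mathbf K_i(\bz_{1:n})\big).
\]
The \emph{frozen information gain} $\kappa_{i,n}$ is the same supremum, taken
only over designs whose $n$ points share one context. We also set
\[
b_i=\sup_{\bc}\E f_i^\star(\bc),\qquad
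\bar\kappa_{i,n}=1+b_i^2+\kappa_{i,n},\qquad
\bar\gamma_{i,n}=1+b_i^2+\gamma_{i,n}.
\]
The quantity $\bar\kappa_{i,n}$ involves no covariance between distinct
contexts. We say that pair $i$ has \emph{frozen rank} $m_i\ge1$ if, for each
$\bc$, the variables $f_i(\cdot,\bc)$ span a space of dimension at most $m_i$.
This holds with $m_i$ actions, or with rewards linear in an $m_i$-dimensional
action. In that case
\begin{equation}\label{eq:rank}
b_i^2\le m_i,\qquad \kappa_{i,n}\le\tfrac12m_i\log(1+n/\sigma^2).
\end{equation}

\paragraph{Posterior quantities}
In Sections~\ref{sec:method} and~\ref{sec:agents}, each agent uses only its own
data. Its whole trajectory can therefore be generated in advance, and the
meta-learner only decides how much of it is revealed. Fix a pair, and let $H_n$
be the data of its first $n$ visits. Let $\cH$ be the RKHS of $k$, and set
\[
\phi(\bz)=k(\bz,\cdot),\qquad
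\Sigma_n=\Big(\bI+\sigma^{-2}\sum_{j\le n}
\phi(\bZ_j)\otimes\phi(\bZ_j)\Big)^{-1}.
\]
Given $H_n$, the process $f$ is Gaussian with covariance
$\langle\phi(\bz),\Sigma_n\phi(\bz')\rangle$. We write $\hat f_n$ and $s_n$ for
its mean and standard deviation. For a policy $\pi$ and a law $Q$ on contexts,
define
\[
f(\pi,Q)=\int f(\pi(\bc),\bc)\,Q(\dd\bc),\qquad
\phi_{\pi,Q}=\int\phi(\pi(\bc),\bc)\,Q(\dd\bc).
\]
For fixed $\pi$, the posterior variance of $f(\pi,Q)$ is
$V_n(\pi,Q):=\langle\phi_{\pi,Q},\Sigma_n\phi_{\pi,Q}\rangle$. The notation
$V_n(\pi^\star,Q)$ means this function evaluated at the random policy
$\pi^\star$.

\section{Proposed Method and Regret Guarantee}\label{sec:method}

\subsection{The selection rule}

Fix $\delta\in(0,1/2)$ and set
\[
\alpha_n=\frac{\delta}{16Kn^2},\qquad
\ell_n=\log\frac2{\alpha_n},\qquad
\rad_i(n)=\frac{16(1+b_i)\ell_n}{\sqrt n}.
\]
Let $\hat P_{i,n}$ be the empirical law of the first $n$ contexts of pair $i$,
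and let $\bar\mu_{i,n}=\int f_i^\star\,\dd\hat P_{i,n}$. This is the mean reward
that an optimal agent would have earned at those contexts. It is not observed,
but its posterior law does not involve $P_i$. The next lemma is proved in
Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:ctx}
For all $i$ and $n$, we have
$\PP(|\bar\mu_{i,n}-\mu_i|>\rad_i(n))\le\alpha_n^2$.
\end{lemma}

\begin{framed}\noindent
\textbf{Quantile rule.} Let $q_{i,n}$ be the smallest number $q$ such that
$\PP(\bar\mu_{i,n}>q\mid H_{i,n})\le3\alpha_n$. Set
\[
\UCB_{i,n}=q_{i,n}+\rad_i(n),\qquad \UCB_{i,0}=+\infty.
\]
In round $t$, pick an index maximizing $\UCB_{i,N_i(t-1)}$.
\end{framed}

\subsection{The variance condition and the general bound}

The analysis needs no regret bound for the agents. It needs the following
condition, and the meta-learner does not have to know the variables $W_{i,n}$
that appear in it.

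\begin{assV}
For every $i$ and $n$, there is an $H_{i,n}$-measurable $W_{i,n}\ge0$ such that
$\PP(V_{i,n}(\pi_i^\star,Q)>W_{i,n})\le\alpha_n^2$, either for $Q=P_i$ or for
$Q=\hat P_{i,n}$.
\end{assV}

\begin{theorem}\label{th:meta}
Under Assumptions (GP) and (V), with probability at least $1-\delta$, for all
$i$ and $n\ge1$,
\begin{equation}\label{eq:sandwich}
\mu_i\le\UCB_{i,n}\le\mu_i+\sqrt{8W_{i,n}\ell_n}+3\,\rad_i(n).
\end{equation}
On this event, for all $T$ and $i$, the quantile rule satisfies
\begin{equation}\label{eq:visits}
\Delta_i\le\sqrt{8W_{i,n}\ell_n}+3\,\rad_i(n)
\qquad\text{whenever }1\le n<N_i(T).
\end{equation}
For a fixed horizon $T$, \eqref{eq:visits} needs Assumption (V) only for
$n\le T$.
\end{theorem}

\begin{proof}
Fix a pair and a count $n$. By the definition of $q_n$ and
Lemma~\ref{lem:ctx}, the first inequality in \eqref{eq:sandwich} fails with
probability at most $3\alpha_n+\alpha_n^2\le4\alpha_n$.

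For the second inequality, let
\[
\mathcal B=\{V_n(\pi^\star,Q)>W_n\}\cup\{|\bar\mu_n-\mu|>\rad(n)\}.
\]
Since $\PP(\mathcal B)\le2\alpha_n^2$, Markov's inequality gives
$\PP(\mathcal B\mid H_n)\le2\alpha_n$ outside a set of histories of probability
at most $\alpha_n$. Fix a history outside this set, and work under its
posterior. Define
\[
F=\sup\{f(\pi,Q):V_n(\pi,Q)\le W_n\}.
\]
The index set is now deterministic, and it is nonempty because
$\PP(\mathcal B\mid H_n)<1$. Policies form a separable space under convergence
in $Q$-probability, and $f(\cdot,Q)$ is continuous on it. So $F$ is a countable
supremum of Gaussian variables whose variances are at most $W_n$. Let $M$ be its
posterior mean and let $u=\sqrt{2W_n\ell_n}$. Gaussian concentration gives
$\PP(|F-M|>u\mid H_n)\le\alpha_n$.

Outside $\mathcal B$, the optimal policy belongs to the index set. Hence
$F=f(\pi^\star,Q)$, which is $\mu$ or $\bar\mu_n$, and these two numbers differ
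by at most $\rad(n)$. With posterior probability at least $1-3\alpha_n$, we
therefore have both
\[
\bar\mu_n\le M+u+\rad(n)\qquad\text{and}\qquad\mu\ge M-u-\rad(n).
\]
The first statement forces $q_n\le M+u+\rad(n)$. Whenever the second holds,
$\UCB_n\le\mu+2u+3\,\rad(n)$. Thus the second inequality in \eqref{eq:sandwich}
also fails with probability at most $4\alpha_n$. Since
$\sum_{i,n}8\alpha_n\le\delta$, this proves \eqref{eq:sandwich}.

If $1\le n<N_i(T)$, pair $i$ was picked at a time when its count was $n$. Its
index was then at least that of an optimal pair, hence at least
$\mu_i+\Delta_i$. This gives \eqref{eq:visits}.
\end{proof}

\section{Gaussian Process Agents}\label{sec:agents}

It remains to build agents that make $W_{i,n}$ small while keeping their own
regret low. Both of our agents use a confidence band, which comes from the next
lemma, proved in Appendix~\ref{app:aux}.

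\begin{lemma}\label{lem:band}
There is an absolute constant $C_0\ge1$ with the following property. Let $G$ be
a centered continuous Gaussian process on a compact subset of $[0,1]^d$ that
satisfies \eqref{eq:holder} with constants $A$ and $\vartheta$. For
$\epsilon,\alpha\in(0,1]$, with probability at least $1-\alpha$,
\[
|G(\bz)|\le\Big(\frac{C_0d}{\vartheta}\log\frac{eA}{\epsilon\alpha}\Big)^{1/2}
\big(\|G(\bz)\|_{L^2}+\epsilon\big)\qquad\text{for all }\bz.
\]
\end{lemma}

Given a continuous width function $\omega_j$, define the event
$\cE_j=\{|f-\hat f_{j-1}|\le\omega_j\text{ on }\mathfrak Z\}$ and the set of
\emph{plausible actions}
\[
\cA_j(\bc)=\Big\{\bx:(\hat f_{j-1}+\omega_j)(\bx,\bc)\ge
\max_{\bx'}(\hat f_{j-1}-\omega_j)(\bx',\bc)\Big\}.
\]
On $\cE_j$, it follows from these definitions that, for every $\bc$ and every
$\bx\in\cA_j(\bc)$,
\begin{equation}\label{eq:plausible}
\pi^\star(\bc)\in\cA_j(\bc),\qquad
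\gap(\bx,\bc)\le2\omega_j(\bx,\bc)+2\omega_j(\pi^\star(\bc),\bc).
\end{equation}

\subsection{General kernels}

Take $\omega_j=\sqrt{\beta_j}\,(s_{j-1}+1/j)$ with
$\beta_j=(C_0d/\vartheta)\log(128eAj/\alpha_j^3)$. Conditioning reduces
variances, so Lemma~\ref{lem:band} applies to $f-\hat f_{j-1}$ given $H_{j-1}$.
It gives $\PP(\cE_j^c)\le\alpha_j^3/128$.

\begin{framed}\noindent
\textbf{Design agent.} At visit $j$, with context $\bc$, toss a fair coin.
\begin{enumerate}
\item On heads, play a maximizer of $s_{j-1}(\cdot,\bc)$ over $\cA_j(\bc)$.
\item On tails, choose $\bx_1,\dots,\bx_j\in\cA_j(\bc)$ greedily. The point
$\bx_l$ maximizes the variance of $f(\cdot,\bc)$ under the \emph{prior}
conditioned on fictitious noisy evaluations at
$(\bx_1,\bc),\dots,(\bx_{l-1},\bc)$. Play $\bx_l$ for a uniformly random
$l\in[j]$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{th:general}
Run the quantile rule with design agents under Assumption (GP). For a suitable
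constant $C$, define $B_i(n)=C\sqrt{n\beta_{i,n}\ell_n\bar\gamma_{i,n}}$ and
\[
n_i=n_i(T)=\min\big\{n\in[T]:n\Delta_i^2>C\bar\kappa_{i,n}\ell_n^2\big\},
\]
with $n_i=T$ if there is no such $n$. With probability at least $1-2\delta$,
simultaneously for all $T$, every suboptimal pair satisfies $N_i(T)\le n_i$, and
\begin{equation}\label{eq:main}
\cR(T)\le\sum_{i\in\cI^\star}B_i(N_i(T))
+C'\sum_{i\notin\cI^\star}
\frac{\ell_{n_i}^2\sqrt{\beta_{i,n_i}\,\bar\kappa_{i,n_i}\,\bar\gamma_{i,n_i}}}
{\Delta_i}
+\sum_{i\notin\cI^\star}\big(\Delta_i+B_i(1)\big).
\end{equation}
On the same event, the selection regret is at most
$C'\ell_T(T\sum_i\bar\kappa_{i,T})^{1/2}+\sum_i\Delta_i$. The constants $C$ and
$C'$ depend only on $\sigma$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. The first term of \eqref{eq:main} is
the usual cost of learning in the optimal pairs. The second replaces the factor
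$\beta\gamma$ of \citet[Theorem~2]{frieren} by $\sqrt{\beta\kappa\gamma}$, up to
logarithms and the constants $b_i$.

Suppose that pair $i$ has frozen rank $m_i$. By \eqref{eq:rank}, it is visited
$\widetilde O(1+m_i/\Delta_i^2)$ times over an infinite horizon. This bound does
not involve $d_i$, $A_i$, $\vartheta_i$, $P_i$ or $\gamma_{i,n}$, even inside
logarithms. In the two-action example of the introduction, the number of visits
falls from $\Delta_i^{-2-d/\nu}$ to $\Delta_i^{-2}$.

\subsection{Mat\'ern kernels}\label{sec:matern}

With continuous actions, $\kappa_n$ may still grow polynomially. We now remove
it for the standard example. Let $\mathfrak X=[0,1]^p$ and
$\mathfrak C=[0,1]^q$, with $p\ge1$, $q\ge0$ and $d=p+q$. Let $k$ be stationary,
with spectral density bounded above and below by positive multiples of
$(1+|\mathbf w|^2)^{-\nu-d/2}$ for some $\nu>0$. For Mat\'ern kernels, the
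standard bound is $\gamma_n=\widetilde O(n^{d/(2\nu+d)})$ \citep{vakili}. The
parameters may differ between pairs. Fix a horizon $T\ge2$, assume $K\ge2$, and
set $L=\log(eKT/\delta)$. In this subsection, constants may also depend on the
set of kernels in use, but not on $K$, $T$ or the context laws.

Let $h_0$ be the largest power of two with $h_0^{2\nu}\le1/T$. For each dyadic
$h\in[h_0,1]$, partition $[0,1]^d$ into dyadic cubes $U=U^x\times U^c$ of side
$h$. Let $\psi_U(\bz)$ list the monomials of degree at most
$\lceil\nu+d/2\rceil$, in coordinates that map $U$ onto the unit cube. Each cube
keeps a set $J_U$ of visits, initially empty. A point $\bz\in U$ is
\emph{$h$-covered} at visit $j$ if
\[
\psi_U(\bz)^\top\mathbf G_{U,j}^{-1}\psi_U(\bz)\le h^{2\nu},
\qquad\text{where}\quad
\mathbf G_{U,j}=h^d\,\bI+\sum_{l\in J_U,\,l<j}
\psi_U(\bZ_l)\psi_U(\bZ_l)^\top.
\]
Visit $j$ is added to $J_U$ when $\bZ_j\in U$ is not $h$-covered. By convention,
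scale $h=2$ has one cube and every point is $2$-covered. The \emph{level}
$\lev_j(\bz)$ is the smallest $h$ at which $\bz$ is covered at visit $j$.

Take $\omega_j=\sqrt{CL}\,(s_{j-1}+1/T)$, with $C$ large enough that
Lemma~\ref{lem:band} gives $\PP(\cE_j^c)\le\alpha_T^2/T$. The \emph{multiscale
agent} plays an action in $\cA_j(\bC_j)$ with the largest level.

\begin{theorem}\label{th:matern}
Run the quantile rule with multiscale agents and $\delta\le T^{-2}$. There are
random variables $\Gamma_i$, each determined by $f_i$ and the trajectory of
agent $i$, such that $\E\Gamma_i\le CL^C$ and, with probability at least
$1-\delta$,
\[
N_i(T)\le1+\Gamma_i/\Delta_i^2\qquad\text{for all }i\notin\cI^\star.
\]
Each agent satisfies $\E\cR_{i,T}\le CL^CT^{(\nu_i+q_i)/(2\nu_i+q_i)}$. If the
$f_i$ are independent, then
\[
\E\sum_i\Delta_iN_i(T)\le CKL^C.
\]
\end{theorem}

The proof is in Appendix~\ref{app:matern}. Up to the power of the logarithm,
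selecting among these environments costs no more than selecting among ordinary
arms, for which the Bayes regret is of order $\log^2T$ \citep{lai}. The bound on
$\E\cR_{i,T}$ has a smaller exponent than the information-gain bound, so the
agents lose nothing relative to that guarantee. We make no claim that this
exponent is optimal.

\section{Thompson Sampling}\label{sec:ts}

We now show that no special agent is needed when the laws $P_i$ are known. In
this section, $(f_1,\dots,f_K)$ is jointly Gaussian with a known and arbitrary
cross-covariance, and \eqref{eq:holder} is not required. Let $I^\star$ be an
optimal index, with ties broken by a fixed rule.

\begin{framed}\noindent
\textbf{Two-level Thompson sampling.} In round $t$, draw
$(\tilde f_1,\dots,\tilde f_K)$ from the posterior given all past data. Pick the
index that is optimal for the draw. After seeing the context, play the action
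that is optimal for the same draw.
\end{framed}

Fix any coupling of $P_1,\dots,P_K$, and let $\phi(i,\bx,\bc)$ be the feature
map of the joint kernel. For $\lambda>0$, define the frozen effective dimension
\[
D(\lambda)=\sup\,\tr\big(\mathbf M(\mathbf M+\lambda\bI)^{-1}\big),\qquad
\mathbf M=\int\phi(i,\bx,\bc_i)\otimes\phi(i,\bx,\bc_i)\,\dd\varrho(i,\bx).
\]
The supremum runs over $(\bc_1,\dots,\bc_K)$ in the support of the coupling and
over all laws $\varrho$ on index-action pairs. Let $D=\sup_\lambda D(\lambda)$.
If the pairs have frozen ranks $m_i$, then $D\le\sum_im_i$. Correlation between
pairs can make $D$ much smaller.

\begin{theorem}\label{th:ts}
Let $\Ent(I^\star)\le\log K$ be the Shannon entropy of $I^\star$ under the
prior. For all $t\ge1$ and $\lambda>0$, two-level Thompson sampling satisfies
\[
\E\Delta_{I_t}\le
\sqrt{2\Ent(I^\star)\,D(\lambda)\Big(\lambda+\frac{1+\sigma^2}t\Big)}.
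\]
In particular,
\[
\E\Delta_{I_t}\le\sqrt{\frac{2(1+\sigma^2)D\Ent(I^\star)}{t}},\qquad
\E\sum_i\Delta_iN_i(T)\le\sqrt{8(1+\sigma^2)D\Ent(I^\star)\,T}.
\]
For independent pairs of any rank, the expected selection regret is at most
$C(T\log K\sum_i\kappa_{i,T})^{1/2}$.
\end{theorem}

A single Thompson sampling agent does not need its context law. Its data reveal
the optimal value at the parametric rate, for every dependence of the rewards on
the context.

\begin{proposition}\label{prop:value}
Run Thompson sampling for $n$ rounds on one pair with frozen rank $m$ and
unknown context law. The estimator $\hat\mu_n=\E[\bar\mu_n\mid H_n]$ satisfies
$\E(\hat\mu_n-\mu)^2\le(3+\sigma^2)m/n$.
\end{proposition}

Both results are proved in Appendix~\ref{app:ts}.

\section{Lower Bounds}\label{sec:lower}

The instances below have two pairs, and their contexts are uniform on $S$
points. The context law may be known to the algorithm. A kernel of rank $r$ has
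$\gamma_n\le\frac r2\log(1+n/\sigma^2)$.

\begin{theorem}\label{th:lower}
There are absolute constants $c>0$, $m_0$ and $S_0$ for which the following
statements hold.
\begin{enumerate}
\item[(a)] Let $m\ge m_0$, $S\ge1$ and $T\ge\sigma^2mS$. There are independent
Gaussian priors of frozen rank $m$ and rank $mS$ such that, for every algorithm,
with probability at least $c$, some pair $i$ has
\[
\Delta_i\ge c\sigma\sqrt{m/T},\qquad N_i(T)\ge cT,\qquad
\cR_{i,N_i(T)}\ge c\sigma m\sqrt{ST}.
\]
\item[(b)] Let $S\ge S_0$ and $T\ge(1+\sigma^2)S^2$. There are independent
Gaussian priors with two actions and rank $S+1$ with the following property. If
both agents maximize $\hat f_{j-1}+\sqrt{\beta_j}\,s_{j-1}$, with any
$\beta_j\ge1$, then for every meta-learner, with probability at least $c$, some
pair $i$ has
\begin{equation}\label{eq:lower}
\Delta_i\ge\frac{c\sigma}{\log S}\sqrt{\frac ST},\qquad N_i(T)\ge\frac T2.
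\end{equation}
\item[(c)] For the same $S$ and $T$, there is a kernel with two actions and rank
$S$ with the following property. For every algorithm, there are fixed functions
$f_1,f_2$ of RKHS norm at most one such that, with probability at least $c$,
some pair satisfies \eqref{eq:lower}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Eliminating $T$ in part (a) gives
\[
N_i(T)\ge c^3\sigma^2m/\Delta_i^2,\qquad
\cR_{i,N_i(T)}\ge c^2\sigma^2m^{3/2}\sqrt S/\Delta_i.
\]
In that instance, $\beta$ and $\bar\kappa$ are $\widetilde O(m)$ and
$\bar\gamma$ is $\widetilde O(mS)$. Both the count $\kappa/\Delta^2$ and the
price $\sqrt{\beta\kappa\gamma}/\Delta$ of Theorem~\ref{th:general} are
therefore attained, up to logarithms. Part (a) also shows that the bound of
order $\sqrt{DT}$ in Theorem~\ref{th:ts} is optimal up to a constant, for $K=2$
and fixed $\sigma$. When $S$ is proportional to $T$, every algorithm has linear
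total regret, and yet the selection regret of Thompson sampling is
$O(\sqrt{mT})$.

In parts (b) and (c), \eqref{eq:lower} gives
$\Delta_iN_i(T)\ge c^2\sigma^2S/(2\Delta_i\log^2S)$, although
$\kappa_T=O(\log T)$. Thus the factor $\gamma$ in the Bayesian bound for
Meta-Frieren cannot be reduced by changing only the selection rule. In the
frequentist setting, a full factor $\gamma$ is needed by every algorithm, up to
logarithms.

\section*{Conclusion}

Under a Gaussian prior, an agent can be rejected long before it has been
trained. The number of visits is governed by the complexity of the actions at
one context. The regret paid is governed by the geometric mean of that
complexity and the full information gain.

Our guarantees use the exact prior, and Theorem~\ref{th:lower}(c) shows that a
norm bound cannot replace it. We have not studied the cost of computing
posterior quantiles. It remains open whether the results extend to all
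log-concave priors, and whether Theorem~\ref{th:ts} has a version for unknown
context laws with the same dependence on $K$.

\begin{thebibliography}{99}\small
\bibitem[Afshar et al.(2026)]{afshar} A.~Afshar, Y.~Zhang, and A.~Pacchiano.
Bayesian online model selection. arXiv:2602.17958, 2026.
\bibitem[Agarwal et al.(2017)]{agarwal} A.~Agarwal, H.~Luo, B.~Neyshabur, and
R.~Schapire. Corralling a band of bandit algorithms. \emph{COLT}, 2017.
\bibitem[Arora et al.(2021)]{arora} R.~Arora, T.~Marinov, and M.~Mohri.
Corralling stochastic bandit algorithms. \emph{AISTATS}, 2021.
\bibitem[Arsenyan and Dalalyan(2026)]{frieren} V.~Arsenyan and A.~Dalalyan.
Meta-Frieren: Beyond single level online learning. arXiv preprint, November
2026.
\bibitem[Arsenyan et al.(2026)]{coca} V.~Arsenyan, A.~Grosnit, H.~Bou-Ammar, and
A.~Dalalyan. Contextual causal Bayesian optimisation. arXiv:2301.12412, 2026.
\bibitem[Bobkov and G\"otze(1999)]{bobkov} S.~Bobkov and F.~G\"otze. Exponential
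integrability and transportation cost related to logarithmic Sobolev
inequalities. \emph{J. Funct. Anal.}, 163, 1999.
\bibitem[Boucheron et al.(2013)]{blm} S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Buckingham et al.(2024)]{buckingham} J.~Buckingham, I.~Couckuyt, and
J.~Branke. Bayesian optimization for non-convex two-stage stochastic
optimization problems. arXiv:2408.17387, 2024.
\bibitem[Cai and Low(2011)]{cailow} T.~Cai and M.~Low. Testing composite
hypotheses, Hermite polynomials and optimal estimation of a nonsmooth
functional. \emph{Ann. Statist.}, 39, 2011.
\bibitem[Camilleri et al.(2021)]{camilleri} R.~Camilleri, J.~Katz-Samuels, and
K.~Jamieson. High-dimensional experimental design and kernel bandits.
\emph{ICML}, 2021.
\bibitem[Chernozhukov et al.(2017)]{cck} V.~Chernozhukov, D.~Chetverikov, and
K.~Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.
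\bibitem[Dupont and Scott(1980)]{dupont} T.~Dupont and R.~Scott. Polynomial
approximation of functions in Sobolev spaces. \emph{Math. Comp.}, 34, 1980.
\bibitem[Iwazaki(2025)]{iwazaki} S.~Iwazaki. Improved regret bounds for Gaussian
process upper confidence bound in Bayesian optimization. \emph{NeurIPS}, 2025.
\bibitem[Janz et al.(2020)]{janz} D.~Janz, D.~Burt, and J.~Gonz\'alez. Bandit
optimisation of functions in the Mat\'ern kernel RKHS. \emph{AISTATS}, 2020.
\bibitem[Kaufmann et al.(2012)]{kaufmann} E.~Kaufmann, O.~Capp\'e, and
A.~Garivier. On Bayesian upper confidence bounds for bandit problems.
\emph{AISTATS}, 2012.
\bibitem[Kong et al.(2020)]{kong} W.~Kong, G.~Valiant, and E.~Brunskill.
Sublinear optimal policy value estimation in contextual bandits.
\emph{AISTATS}, 2020.
\bibitem[Krause and Ong(2011)]{krause} A.~Krause and C.~S. Ong. Contextual
Gaussian process bandit optimization. \emph{NeurIPS}, 2011.
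\bibitem[Lai(1987)]{lai} T.~L. Lai. Adaptive treatment allocation and the
multi-armed bandit problem. \emph{Ann. Statist.}, 15, 1987.
\bibitem[Lee et al.(2023)]{lee} J.~Lee, W.~Kong, A.~Pacchiano, V.~Muthukumar,
and E.~Brunskill. Estimating optimal policy value in general linear contextual
bandits. arXiv:2302.09451, 2023.
\bibitem[Lepski et al.(1999)]{lepski} O.~Lepski, A.~Nemirovski, and V.~Spokoiny.
On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory
Related Fields}, 113, 1999.
\bibitem[Li and Scarlett(2022)]{li} Z.~Li and J.~Scarlett. Gaussian process
bandit optimization with few batches. \emph{AISTATS}, 2022.
\bibitem[Liu et al.(2021)]{liu} Y.~Liu, Y.~Wang, and A.~Singh. Smooth bandit
optimization: Generalization to H\"older space. \emph{AISTATS}, 2021.
\bibitem[Qin and Russo(2022)]{qin} C.~Qin and D.~Russo. Adaptive experimentation
in the presence of exogenous nonstationary variation. arXiv:2202.09036, 2022.
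\bibitem[Russo and Van Roy(2016)]{russo} D.~Russo and B.~Van Roy. An
information-theoretic analysis of Thompson sampling. \emph{JMLR}, 17, 2016.
\bibitem[Scarlett(2018)]{scarlett} J.~Scarlett. Tight regret bounds for Bayesian
optimization in one dimension. \emph{ICML}, 2018.
\bibitem[Srinivas et al.(2010)]{srinivas} N.~Srinivas, A.~Krause, S.~Kakade, and
M.~Seeger. Gaussian process optimization in the bandit setting: No regret and
experimental design. \emph{ICML}, 2010.
\bibitem[Takeno and Iwazaki(2026)]{takeno} S.~Takeno and S.~Iwazaki. On regret
bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
\bibitem[Talagrand(1996)]{talagrand} M.~Talagrand. Transportation cost for
Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem[Vakili et al.(2021)]{vakili} S.~Vakili, K.~Khezeli, and V.~Picheny. On
information gain and regret bounds in Gaussian process bandits.
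\emph{AISTATS}, 2021.
\bibitem[Vitale(1996)]{vitale} R.~Vitale. The Wills functional and Gaussian
processes. \emph{Ann. Probab.}, 24, 1996.
\bibitem[Zhang(2022)]{zhang} T.~Zhang. Feel-Good Thompson sampling for
contextual bandits and reinforcement learning. \emph{SIAM J. Math. Data Sci.},
4, 2022.
\end{thebibliography}

\appendix

\section{Auxiliary Results}\label{app:aux}

We use four standard facts.
\begin{enumerate}
\item[(F1)] If $F$ is an almost surely finite, countable supremum of jointly
Gaussian variables with arbitrary means and variances at most $W$, then
$\PP(|F-\E F|>u)\le2e^{-u^2/(2W)}$ \citep[Chapter~5]{blm}.
\item[(F2)] For every design,
$\sum_{j\le n}s_{j-1}^2(\bZ_j)\le\mathsf C_\sigma\gamma_n$ with
$\mathsf C_\sigma=2/\log(1+\sigma^{-2})$ \citep[Lemmas~5.3 and~5.4]{srinivas}.
If all points share one context, $\gamma_n$ can be replaced by $\kappa_n$.
\item[(F3)] Let $Y_j\in[0,1]$ be adapted, with conditional means $\bar Y_j$
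given the past. With probability at least $1-\alpha$, for all $n$,
$\sum_{j\le n}\bar Y_j\le2\sum_{j\le n}Y_j+2\log(1/\alpha)$. This is Ville's
inequality for the supermartingale $\exp(\sum_{j\le n}(\bar Y_j/2-Y_j))$.
\item[(F4)] For $v\in\cH$ and $g=\Sigma_{j-1}v$, we have
$\|g\|^2\le\langle v,\Sigma_{j-1}v\rangle$ because $\Sigma_{j-1}\preceq\bI$. By
the Sherman--Morrison formula,
\[
\langle v,\Sigma_{j-1}v\rangle-\langle v,\Sigma_jv\rangle
=\frac{g(\bZ_j)^2}{\sigma^2+s_{j-1}^2(\bZ_j)}\ge\frac{g(\bZ_j)^2}{1+\sigma^2}.
\]
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:ctx}]
For fixed $\bc$, we have $0\le\E f^\star(\bc)\le b$, and (F1) applies with
$W=1$. Integrating the tail gives $\|f^\star(\bC_1)\|_{L^r}\le b+\sqrt{2r}$ for
$r\ge2$. Given $f$, the variables $f^\star(\bC_j)$ are iid with mean $\mu$.
Symmetrization and Khintchine's inequality yield
\[
\|\bar\mu_n-\mu\|_{L^r}\le2\sqrt{r/n}\,(b+\sqrt{2r}).
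\]
For $r=2\ell_n$, the right side is at most $\rad(n)/e$. By Markov's inequality,
the probability in the lemma is at most $e^{-2\ell_n}\le\alpha_n^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
The process $G'(\bz)=G(\bz)/(\|G(\bz)\|_{L^2}+\epsilon)$ has variance at most
one and satisfies \eqref{eq:holder} with constant $2A/\epsilon$. Its covering
number at radius $u\le2$ in the canonical metric is at most
$(4A/(\epsilon u))^{d/\vartheta}$. By Dudley's bound, $\E\sup|G'|$ is at most an
absolute multiple of $\sqrt{(d/\vartheta)\log(eA/\epsilon)}$. Now apply (F1) to
$\sup|G'|$.
\end{proof}

\section{Proof of Theorem~\ref{th:general}}\label{app:general}

\paragraph{Step 1: the design covers every plausible action.}
Fix $H_{j-1}$ and a context $\bc$. The successive greedy maxima of the variance
are nonincreasing, and by (F2) their sum is at most $\mathsf C_\sigma\kappa_j$.
After all $j$ fictitious evaluations, the variance at any $\bx\in\cA_j(\bc)$ is
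thus at most $\mathsf C_\sigma\kappa_j/j$. The Cauchy--Schwarz inequality gives,
for every such $\bx$ and every fixed $g\in\cH$,
\begin{equation}\label{eq:design}
\begin{split}
g(\bx,\bc)^2&\le\frac{\mathsf C_\sigma\kappa_j}{j}
\Big(\|g\|^2+\sigma^{-2}\sum_{l\le j}g(\bx_l,\bc)^2\Big)\\
&\le\mathsf C_\sigma\kappa_j\Big(\frac{\|g\|^2}{j}
+\frac2{\sigma^2}\E\big[g(\bZ_j)^2\mid H_{j-1},\bC_j=\bc\big]\Big).
\end{split}
\end{equation}

\paragraph{Step 2: the variance of the optimal policy.}
Let $v_j=V_j(\pi^\star,P)$, and let $\mathcal G_j$ be generated by $(f,H_j)$.
Since $(1+j/\sigma^2)^{-1}\bI\preceq\Sigma_j\preceq\Sigma_{j-1}$, the sequence
$v_j$ is nonincreasing and $v_j\ge v_0/(1+j/\sigma^2)$. There is nothing to
prove when $v_0=0$, so we work on the $\mathcal G_0$-measurable event
$\{v_0>0\}$.

The function $g=\Sigma_{j-1}\phi_{\pi^\star,P}$ and the event $\cE_j$ are
$\mathcal G_{j-1}$-measurable. Given $H_{j-1}$, the point $\bZ_j$ is independent
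of $f$. On $\cE_j$, \eqref{eq:plausible} lets us take $\bx=\pi^\star(\bc)$ in
\eqref{eq:design}. Jensen's inequality and (F4) then give
\[
v_{j-1}^2=\Big(\int g(\pi^\star(\bc),\bc)\,P(\dd\bc)\Big)^2
\le\mathsf C_\sigma\kappa_j\Big(\frac{v_{j-1}}j
+2(1+\sigma^{-2})\,\E[v_{j-1}-v_j\mid\mathcal G_{j-1}]\Big).
\]
Put $Y_j=1-v_j/v_{j-1}\in[0,1]$ and divide by $v_{j-1}$. On $\cE_j$,
\begin{equation}\label{eq:drift}
v_{j-1}\le C\kappa_j\big(1/j+\E[Y_j\mid\mathcal G_{j-1}]\big).
\end{equation}
The $Y_j$ have a small sum:
$\sum_{j\le n}Y_j\le\log(v_0/v_n)\le\log(1+n/\sigma^2)$. By (F3), with
probability at least $1-\alpha_n^2/2$, their conditional means up to time $n$
sum to at most $C\ell_n$. For $n/2<j\le n$ we have $\alpha_j\le4\alpha_n$, so
the corresponding events $\cE_j$ all hold with probability at least
$1-n\alpha_n^3/2\ge1-\alpha_n^2/2$. Summing \eqref{eq:drift} over these $j$
gives $nv_n/2\le C\kappa_n\ell_n$. Hence Assumption (V) holds with
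\[
W_n=C\kappa_n\ell_n/n.
\]
By Theorem~\ref{th:meta}, with probability at least $1-\delta$,
\begin{equation}\label{eq:count}
n\Delta_i^2\le C\bar\kappa_{i,n}\ell_n^2\qquad\text{whenever }1\le n<N_i(T).
\end{equation}
This proves $N_i(T)\le n_i$. It also gives
$(N_i(T)-1)\Delta_i\le C\ell_T\sqrt{N_i(T)\bar\kappa_{i,T}}$. The bound on the
selection regret follows from the Cauchy--Schwarz inequality.

\paragraph{Step 3: the regret of the agent.}
Let $\bar s_j$ be the maximum of $s_{j-1}(\cdot,\bC_j)$ over $\cA_j(\bC_j)$. On
$\cE_j$, \eqref{eq:plausible} gives
$\gap(\bZ_j)\le4\sqrt{\beta_j}(\bar s_j+1/j)$. The coin shows heads with
probability $1/2$, so $\bar s_j^2\le2\E[s_{j-1}^2(\bZ_j)\mid H_{j-1},\bC_j]$. By
(F2) and (F3), with probability at least $1-\delta/(2K)$, for all $n$,
\[
\sum_{j\le n}\bar s_j^2\le4\mathsf C_\sigma\gamma_n+4\log(2K/\delta).
\]
Moreover, $\sum_j\PP(\cE_j^c)\le\delta/(2K)$. The Cauchy--Schwarz inequality and
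a union bound over pairs show that, with probability at least $1-\delta$, we
have $\cR_{i,n}\le B_i(n)$ for all $i$ and $n$.

\paragraph{Step 4: the price.}
On the events of Steps 2 and 3, the price of a suboptimal pair is at most
$n_i\Delta_i+B_i(n_i)$. If $n_i=1$, this equals $\Delta_i+B_i(1)$. Otherwise,
the definition of $n_i$ gives
$n_i\le2(n_i-1)\le2C\bar\kappa_{i,n_i}\ell_{n_i}^2/\Delta_i^2$. Substitute this
in $n_i\Delta_i$ and in the factor $\sqrt{n_i}$ of $B_i(n_i)$. Since
$\bar\kappa\le\bar\gamma$ and $\beta,\ell\ge1$, we obtain \eqref{eq:main}.\qed

\section{Proof of Theorem~\ref{th:matern}}\label{app:matern}

Constants may depend on the kernel. There are at most $CL$ scales, and
$\log(1/h_0)\le CL$. The space $\cH$ consists of the restrictions to $[0,1]^d$
of functions in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent
quotient norm. Write $\|g\|_n^2=\|g\|^2+\sigma^{-2}\sum_{j\le n}g(\bZ_j)^2$, so
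that
\begin{equation}\label{eq:dual}
\langle v,\Sigma_nv\rangle=\sup\{\langle v,g\rangle^2:\|g\|_n\le1\}.
\end{equation}

\subsection{Covered points}

\begin{lemma}\label{lem:cover}
Every cube $U$ of side $h\le1$ has $|J_U|\le CLh^{-2\nu}$. For every $g\in\cH$,
$n\le T$ and scale $h$, there are numbers $e_U$, indexed by the cubes of scale
$h$, with $\sum_Ue_U^2\le CL\|g\|_n^2$ and the following property: if
$\bz\in U$ is $h$-covered at some visit $j\le n+1$, then
$|g(\bz)|\le h^\nu e_U$.
\end{lemma}

\begin{proof}
Each addition to $J_U$ multiplies $\det\mathbf G_{U,j}$ by at least
$1+h^{2\nu}$. The matrix has fixed size and eigenvalues in $[h^d,1+CT]$. This
gives the first claim.

For $h=2$, take $e_U=\|g\|$. Let $h\le1$. The Bramble--Hilbert lemma, which
holds for fractional orders \citep{dupont}, and the Sobolev embedding give a
polynomial $\theta_U^\top\psi_U$ with
\[
r_U:=\sup_U|g-\theta_U^\top\psi_U|\le Ch^\nu|g|_{H^{\nu+d/2}(U)}.
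\]
The squared seminorm on the right is superadditive over disjoint cubes, so
$\sum_Ur_U^2\le Ch^{2\nu}\|g\|^2$. Norms on polynomials of fixed degree are
equivalent, so $|\theta_U|\le C(\|g\|+r_U)$. Set
\[
e_U=h^{-\nu}r_U+(\theta_U^\top\mathbf G_{U,n+1}\theta_U)^{1/2}.
\]
The bound on $|g(\bz)|$ follows from the Cauchy--Schwarz inequality and
$\mathbf G_{U,j}\preceq\mathbf G_{U,n+1}$. Finally,
\[
\theta_U^\top\mathbf G_{U,n+1}\theta_U\le h^d|\theta_U|^2
+2\sum_{l\le n:\,\bZ_l\in U}g(\bZ_l)^2+2|J_U|r_U^2.
\]
Summing over the $h^{-d}$ cubes bounds $\sum_Ue_U^2$ as claimed.
\end{proof}

\subsection{Near-optimal cubes}

\begin{lemma}\label{lem:cubes}
Fix $C_1>0$, a dyadic $h\in[h_0,1]$, and a dyadic context cube $S$ of side $h$.
The expected number of dyadic cubes $U^x\times S$ of side $h$ that contain a
point with $\gap\le C_1Lh^\nu$ is at most $CL^C$, where $C$ may depend on $C_1$.
\end{lemma}

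\begin{proof}
We show that a small shift of $f$ moves the maximizer close to any given
near-optimal cube. Let $\nu_1=\min\{\nu,1\}$ and $\nu_2=\min\{\nu,2\}$, and fix
$\bc_0\in S$.

\emph{Changing the context.} For $\bc$ in the closure of $S$, let
\[
\Xi(\bx,\bx',\bc)=f(\bx,\bc)-f(\bx',\bc)-f(\bx,\bc_0)+f(\bx',\bc_0),
\qquad r=\max\{|\bx-\bx'|,h\}.
\]
The spectral representation gives
\[
\Var\Xi\le C\int\min\{1,r|\mathbf w|\}^2\min\{1,h|\mathbf w|\}^2
(1+|\mathbf w|)^{-2\nu-d}\,\dd\mathbf w.
\]
On $|\mathbf w|\le1/h$, bound the two minima by $(r|\mathbf w|)^{\nu_2-\nu_1}$
and $(h|\mathbf w|)^{\nu_1}$. The remaining frequencies contribute at most
$Ch^{2\nu}$. Hence $\Var\Xi\le CLh^{2\nu_1}r^{2(\nu_2-\nu_1)}$. Apply
Lemma~\ref{lem:band} to $\Xi$, with $\epsilon=h^{\nu_2}$ and $\alpha=h^p$. On an
event $\mathcal D$ of probability at least $1-h^p$,
\begin{equation}\label{eq:rect}
|\Xi(\bx,\bx',\bc)|\le CLh^{\nu_1}r^{\nu_2-\nu_1}
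\qquad\text{for all }\bx,\bx'\text{ and }\bc\in S.
\end{equation}

\emph{The shift.} For an action cube with center $\bx_0$, define
\[
g(\bz)=\eta\sum_{u\in[h,1]\text{ dyadic}}u^\nu
\exp\big(-|\bz-(\bx_0,\bc_0)|^2/u^2\big).
\]
By scaling in the Fourier domain, each summand has RKHS norm at most $C$. Taking
$\eta=c/L^2$ with $c$ small therefore ensures $\|g\|\le1/L$. Let
$G(\rho)=g(\bx_0,\bc_0)-g(\bx,\bc_0)$ for $|\bx-\bx_0|=\rho$. Then
\[
G(\rho)\le C\eta Lh^{\nu_2}\quad\text{for }\rho\le\sqrt p\,h,\qquad
G(\rho)\ge c\eta\rho^{\nu_2}\quad\text{for }h\le\rho\le\sqrt p.
\]
The first bound uses $1-e^{-y}\le y$. For the second, keep one term with $u$
comparable to $\rho$ if $\nu\le2$, and the term $u=1$ if $\nu>2$.

Suppose that $\mathcal D$ holds and that $\gap(\bx,\bc)\le C_1Lh^\nu$ for some
$\bx$ in this action cube and some $\bc\in S$. Let $R\ge1$ and
$\rho=|\bx'-\bx_0|\ge Rh$. By \eqref{eq:rect} and the bounds on $G$,
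\begin{align*}
(f+g)(\bx',\bc_0)-(f+g)(\bx,\bc_0)
&\le C_1Lh^\nu+CLh^{\nu_1}\rho^{\nu_2-\nu_1}+C\eta Lh^{\nu_2}
-c\eta\rho^{\nu_2}\\
&\le\rho^{\nu_2}\big(CLR^{-\nu_1}-c\eta\big).
\end{align*}
This is negative for $R=(CL^3)^{1/\nu_1}$ with $C$ large. So $f+g$ belongs to
the set $\mathcal M(\bx_0)$ of functions whose maximizers at context $\bc_0$ all
lie within distance $Rh$ of $\bx_0$.

\emph{Removing the shift.} By the Cameron--Martin theorem, the law of $f+g$ has
density $\exp(\zeta-\|g\|^2/2)$ with respect to that of $f$. Here $\zeta$ has
law $\mathcal N(\|g\|^2,\|g\|^2)$ under the shifted measure. Splitting on
$\{\zeta\le1\}$, and using $\|g\|\le1/L\le1/2$, gives
\[
\PP(f+g\in\mathcal M(\bx_0))\le e\,\PP(f\in\mathcal M(\bx_0))+e^{-L^2/8}.
\]
A function lies in at most $(2R+1)^p$ of the sets $\mathcal M(\bx_0)$. Summing
over the $h^{-p}$ centers, the expected number of near-optimal cubes is at most
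\[
h^{-p}\,\PP(\mathcal D^c)+e(2R+1)^p+h^{-p}e^{-L^2/8}\le CL^C.\qedhere
\]
\end{proof}

\subsection{Conclusion of the proof}

Let $\cE=\bigcap_{j\le T}\cE_j$, $\lambda_j=\lev_j(\bZ_j)$ and
$\bZ_j^\star=(\pi^\star(\bC_j),\bC_j)$. Conditioning on all contexts does not
change the posteriors, so $\PP(\cE^c\mid\bC_{1:T})\le\alpha_T^2$.
Lemma~\ref{lem:cover} and \eqref{eq:dual} give
$s_{j-1}(\bz)\le C\sqrt L\,\lev_j(\bz)^\nu$. Also $1/T\le Ch_0^\nu$. By
\eqref{eq:plausible} and the choice of action, on $\cE$,
\begin{equation}\label{eq:levels}
\lev_j(\bZ_j^\star)\le\lambda_j,\qquad\gap(\bZ_j)\le CL\lambda_j^\nu.
\end{equation}

\paragraph{Step 1: counting visits.}
For a context cube $S$ of scale $h$, let $M_{h,S}(n)$ count the visits $j\le n$
with $\bC_j\in S$ and $\lambda_j\ge h$. We claim that
\begin{equation}\label{eq:M}
\E[M_{h,S}(T)\mid\bC_{1:T}]\le CL^Ch^{-2\nu}.
\end{equation}
For $h=h_0$, this holds because $T\le h_0^{-2\nu}$. Let $h>h_0$, and consider a
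counted visit with $\lambda_j=h'\ge h$. It belongs to $J_U$, where $U$ is the
cube of side $h'/2$ containing $\bZ_j$. The face $U^c$ meets $S$, which leaves
at most $2^q$ choices for it. On $\cE$, the cube contains a point with gap at
most $CL(h'/2)^\nu$. Since $f$ is independent of the contexts,
Lemmas~\ref{lem:cover} and~\ref{lem:cubes} bound the expected number of such
visits on $\cE$ by $CL^C(h')^{-2\nu}$. Summing over $h'\ge h$ and adding
$T\alpha_T^2\le1$ for $\cE^c$ proves \eqref{eq:M}.

\paragraph{Step 2: the variance condition.}
Fix $n\le T$ and $g$ with $\|g\|_n\le1$. For a cube $U$ of scale $h$, let $n_U$
count the visits $j\le n$ with $\bZ_j^\star\in U$ and $\lev_j(\bZ_j^\star)=h$.
On $\cE$, \eqref{eq:levels} gives $\sum_{U:\,U^c=S}n_U\le M_{h,S}(n)$. By
Lemma~\ref{lem:cover} and the Cauchy--Schwarz inequality,
\[
\sum_{j\le n}|g(\bZ_j^\star)|\le\sum_hh^\nu\sum_Ue_Un_U
\le C\sqrt L\sum_hh^\nu\Big(\sum_SM_{h,S}(n)^2\Big)^{1/2}.
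\]
By \eqref{eq:dual}, Assumption (V) holds for $n\le T$, with $Q=\hat P_n$ and
\[
W_n=\frac{CL^2}{n^2}\sum_hh^{2\nu}\sum_SM_{h,S}(n)^2.
\]
Let $w_S=\sum_{j\le T:\,\bC_j\in S}1/j$. Then $M_{h,S}(n)/n\le w_S$, and
$\sum_Sw_S\le L$ at each scale. Consequently,
\[
\max_{n\le T}nW_n\le CL^2\sum_hh^{2\nu}\sum_Sw_SM_{h,S}(T).
\]
The weights $w_S$ depend only on the contexts, so \eqref{eq:M} bounds the
expectation of the right side by $CL^C$. The bound on $N_i(T)$ now follows from
\eqref{eq:visits}, with $\Gamma=CL^2(1+\max_{n\le T}nW_n)$.

\paragraph{Step 3: the regret of the agent.}
There are at most $Ch^{-q}$ context cubes of scale $h$. The event $\cE^c$
contributes at most $CT\alpha_T\le C$ to $\E\cR_T$, by the Cauchy--Schwarz
inequality. So \eqref{eq:levels} and \eqref{eq:M} give
\[
\E\cR_T\le C+CL^C\sum_hh^\nu\min\{T,h^{-2\nu-q}\}
\le CL^CT^{(\nu+q)/(2\nu+q)}.
\]

\paragraph{Step 4: averaging over the gaps.}
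Assume that the $f_k$ are independent. The constant function $1$ belongs to each
RKHS. Hence $f_k=\xi_k/\|1\|+f_k'$, with $\xi_k$ standard Gaussian and
independent of $f_k'$. It follows that $\mu_k$ is $\xi_k/\|1\|$ plus an
independent variable.

Nazarov's inequality \citep{cck} states that the maximum of $K$ jointly Gaussian
variables, with arbitrary means and standard deviations at least $\varsigma$,
has density at most $(\sqrt{2\log K}+2)/\varsigma$. Apply it conditionally on
the $f_k'$. It shows that $\max_{k\ne i}\mu_k$ has density at most $C\sqrt L$.
This maximum is independent of $(\mu_i,\Gamma_i)$, so
\[
\E\big[\Delta_i^{-1}\mathbf 1\{\Delta_i>1/T\}\mid\mu_i,\Gamma_i\big]
\le1+C\sqrt L\log T.
\]
On the event of Theorem~\ref{th:meta},
\[
\Delta_iN_i(T)\le1+\Delta_i+\Gamma_i\Delta_i^{-1}\mathbf 1\{\Delta_i>1/T\}.
\]
By (F1), $\E\max_i\Delta_i^2\le CL$. The complement of that event thus
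contributes at most $T\sqrt{CL\delta}\le C\sqrt L$ to the expected selection
regret. Summing over $i$ finishes the proof.\qed

\section{Proofs for Thompson Sampling}\label{app:ts}

Here $H_t$ and $\Sigma_t$ refer to all data up to round $t$ and to the joint
kernel, and $\E_t$ is the expectation given $H_t$. Let
\[
\phi_i^\star=\int\phi(i,\pi_i^\star(\bc),\bc)\,P_i(\dd\bc),\qquad
V_{i,t}^\star=\langle\phi_i^\star,\Sigma_t\phi_i^\star\rangle,\qquad
w_t=\E V_{I^\star,t}^\star.
\]

\begin{lemma}\label{lem:wills}
For every $i$, $t$ and $\rho>0$,
\[
\E_t\exp\big(\rho(\mu_i-\E_t\mu_i)-\rho^2V_{i,t}^\star/2\big)\le1.
\]
Moreover, $\Var(\mu_i\mid H_t)\le\E_tV_{i,t}^\star$.
\end{lemma}

\begin{proof}
Let $\xi$ be a standard Gaussian vector and $F$ a Lipschitz function. The dual
form \citep{bobkov} of the transport inequality of \citet{talagrand} reads
\[
\E\exp\Big(\inf_y\{F(y)+|\xi-y|^2/2\}\Big)\le\exp(\E F(\xi)).
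\]
For $F(y)=\max_k(a_k+\langle v_k,y\rangle)$, the infimum is at least
$\max_k(a_k+\langle v_k,\xi\rangle-|v_k|^2/2)$. So every finite Gaussian family
$(Y_k)$, with arbitrary means, satisfies
\[
\E\exp\max_k(Y_k-\tfrac12\Var Y_k)\le\exp\E\max_kY_k.
\]
Monotone convergence extends this to countable families. Apply it under the
posterior to $Y_\pi=\rho f_i(\pi,P_i)$, for $\pi$ in a countable set of policies
that is dense for convergence in $P_i$-probability. Both $Y_\pi$ and its
variance are continuous in $\pi$, so the suprema extend to all policies. Keeping
only $\pi=\pi_i^\star$ on the left proves the first claim.

The variable $\mu_i$ is sub-Gaussian under the posterior and
$V_{i,t}^\star\le1$. We may therefore expand the first claim to second order as
$\rho\downarrow0$, which gives the second.
\end{proof}

\begin{lemma}\label{lem:potential}
Under two-level Thompson sampling,
$w_{t-1}\le D(\lambda)(\lambda+(1+\sigma^2)/t)$ for all $t\ge1$ and $\lambda>0$.
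\end{lemma}

\begin{proof}
We may imagine that, in each round, a vector $\vec\bc=(\bc_1,\dots,\bc_K)$ is
drawn independently from the coupling, and only coordinate $I_t$ is revealed.
Condition on $H_{t-1}$ and fix $\vec\bc$. Define
\[
u=\Sigma_{t-1}\phi_{I^\star}^\star,\qquad
v=\phi\big(I^\star,\pi_{I^\star}^\star(\bc_{I^\star}),\bc_{I^\star}\big),\qquad
\mathbf M=\E_{t-1}[v\otimes v].
\]
Let $\tilde v$ be defined as $v$, but from the posterior draw. It is the feature
vector of the point played when the contexts are $\vec\bc$. It has the law of
$v$ and is independent of $u$. The Cauchy--Schwarz inequality gives the
decoupling bound
\begin{align*}
(\E_{t-1}\langle u,v\rangle)^2
&\le\E_{t-1}\langle v,(\mathbf M+\lambda\bI)^{-1}v\rangle\;
\E_{t-1}\langle u,(\mathbf M+\lambda\bI)u\rangle\\
&\le D(\lambda)\,\E_{t-1}\big[\langle u,\tilde v\rangle^2+\lambda\|u\|^2\big].
\end{align*}
The average of $\langle u,v\rangle$ over $\vec\bc$ is $V_{I^\star,t-1}^\star$.
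Average the last display over $\vec\bc$ and $H_{t-1}$, using Jensen's inequality
on the left and (F4) on the right. We obtain
\begin{equation}\label{eq:recursion}
w_{t-1}^2\le D(\lambda)\big((1+\sigma^2)(w_{t-1}-w_t)+\lambda w_{t-1}\big).
\end{equation}
Put $y_j=w_j-\lambda D(\lambda)$ and $\Lambda=(1+\sigma^2)D(\lambda)$. Then
\eqref{eq:recursion} reads $w_{j-1}y_{j-1}\le\Lambda(y_{j-1}-y_j)$ for all
$j\ge1$. We may assume $y_{t-1}>0$, so that $y_0\ge\dots\ge y_{t-1}>0$. The case
$j=1$ gives $w_0y_0\le\Lambda w_0$, hence $1/y_0\ge1/\Lambda$. For $1\le j<t$,
we have $y_jy_{j-1}\le\Lambda(y_{j-1}-y_j)$, hence
$1/y_j\ge1/y_{j-1}+1/\Lambda$. Therefore $y_{t-1}\le\Lambda/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ts}]
Let $p_i=\PP(I^\star=i)$ and $\hat m_i=\E_{t-1}\mu_i$, and let
$G_i=\rho(\mu_i-\hat m_i)-\rho^2V_{i,t-1}^\star/2$. By Lemma~\ref{lem:wills},
\[
\E\big[p_{I^\star}e^{G_{I^\star}}\big]\le\sum_ip_i\,\E e^{G_i}\le1.
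\]
Jensen's inequality gives $\E G_{I^\star}\le\Ent(I^\star)$. Given $H_{t-1}$, the
index $I_t$ has the law of $I^\star$ and is independent of the reward functions.
Hence $\E\mu_{I_t}=\E\hat m_{I_t}=\E\hat m_{I^\star}$, and
\[
\rho\,\E\Delta_{I_t}\le\Ent(I^\star)+\rho^2w_{t-1}/2.
\]
Optimizing over $\rho$ and applying Lemma~\ref{lem:potential} proves the first
bound. The next two follow by letting $\lambda\downarrow0$ and summing over $t$.

For independent pairs, $\mathbf M$ is block diagonal. Its $i$th block
$\mathbf M_i$ is an integral of $\phi\otimes\phi$ at the context $\bc_i$, with
total weight at most one. Let $\mathbf B_i$ be the sum of $\phi\otimes\phi$ over
$t$ greedy points of $\mathfrak X_i$ at that context. As in Step~1 of
Appendix~\ref{app:general}, the remaining variance at every action is at most
$\mathsf C_\sigma\kappa_{i,t}/t$. Take $\lambda=\sigma^2/t$. Using
$y/(1+y)\le\log(1+y)$, and then the monotonicity and concavity of $\log\det$, we
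get
\begin{align*}
\tr\big(\mathbf M_i(\mathbf M_i+\lambda\bI)^{-1}\big)
&\le\log\det\big(\bI+\sigma^{-2}(\mathbf B_i+t\mathbf M_i)\big)\\
&\le\log\det(\bI+\sigma^{-2}\mathbf B_i)
+t\sigma^{-2}\tr\big(\mathbf M_i(\bI+\sigma^{-2}\mathbf B_i)^{-1}\big)
\le C\kappa_{i,t}.
\end{align*}
Thus $D(\sigma^2/t)\le C\sum_i\kappa_{i,t}$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
By orthogonality,
\[
\E(\hat\mu_n-\mu)^2=\E\big(\E_n[\bar\mu_n-\mu]\big)^2+\E\Var(\mu\mid H_n).
\]
The first term is at most $\E f^\star(\bC_1)^2/n$. We have
$\Var f^\star(\bc)\le1$ by the Gaussian Poincar\'e inequality, so this term is
at most $(1+b^2)/n\le2m/n$. By Lemmas~\ref{lem:wills} and~\ref{lem:potential}
with $K=1$, the second term is at most $w_n\le(1+\sigma^2)m/n$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

All constants in this appendix are absolute. The action and context sets below
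embed affinely in a unit cube.

\subsection{Gaussian priors and arbitrary algorithms}

Let the actions form the unit ball of $\mathbb R^m$. Set
$f_i(\bx,\bc)=a\langle\xi_{i,\bc},\bx\rangle$, with independent
$\xi_{i,\bc}\sim\mathcal N(0,\bI_m)$ and $a^2=\epsilon\sigma^2mS/T$. The small
constant $\epsilon\le1$ is chosen below. Let $\tau=a/\sqrt S$ and
\[
Y=\mu_1-\mu_2=\frac aS\sum_{\bc}\big(|\xi_{1,\bc}|-|\xi_{2,\bc}|\big),\qquad
Y'=\frac a{2S\sqrt m}\sum_{\bc}\big(|\xi_{1,\bc}|^2-|\xi_{2,\bc}|^2\big).
\]
Fix $t\le T$. Given the data $H_{t-1}$ of the previous rounds, the vectors
$\xi_{i,\bc}$ are independent with laws
$\mathcal N(\hat\xi_{i,\bc},\Sigma_{i,\bc})$. Each observation adds a matrix of
trace at most $a^2/\sigma^2$ to one precision matrix. Therefore,
\begin{equation}\label{eq:budget}
\sum_{i,\bc}\tr(\bI-\Sigma_{i,\bc})\le Ta^2/\sigma^2=\epsilon mS.
\end{equation}

\paragraph{The wrong pair is often selected.}
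We have $\E Y'=0$ and $\Var Y'=\tau^2$. The posterior variance of
$|\xi_{i,\bc}|^2$ is at least
$2\tr\Sigma_{i,\bc}^2\ge2m-4\tr(\bI-\Sigma_{i,\bc})$. By \eqref{eq:budget},
$\Var(Y'\mid H_{t-1})\ge(1-\epsilon)\tau^2$, and so
$\E(\E[Y'\mid H_{t-1}])^2\le\epsilon\tau^2$. Next,
\[
|\xi|=\sqrt m+\frac{|\xi|^2-m}{2\sqrt m}-\frac{(|\xi|-\sqrt m)^2}{2\sqrt m},
\]
and $\E(|\xi|-\sqrt m)^4\le C$ for a standard Gaussian vector. Hence
$\|Y-Y'\|_{L^2}\le C\tau/\sqrt m$. Since $Y'$ is a Gaussian polynomial of degree
two, $\E|Y'|\ge c\tau$ by hypercontractivity.

Now $2\Delta_{I_t}=|Y|\pm Y$, where the sign is determined by $I_t$ and is
independent of $Y$ given $H_{t-1}$. Thus
\[
2\E\Delta_{I_t}\ge\E|Y|-\E\big|\E[Y\mid H_{t-1}]\big|
\ge(c-\sqrt\epsilon-C/\sqrt m)\,\tau.
\]
Also $\E\Delta_{I_t}^2\le\E Y^2\le C\tau^2$. By the Paley--Zygmund inequality,
there is $c_1>0$ such that $\PP(\Delta_{I_t}\ge c_1\tau)\ge c_1$, for all small
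enough $\epsilon$ and large enough $m$.

\paragraph{The action is almost always poor.}
The context $\bC_t$ is uniform and independent of $(f_1,f_2,H_{t-1},I_t)$.
Chebyshev's inequality and a union bound over the two pairs give
$\PP(|\xi_{I_t,\bC_t}|\le\sqrt m/2)\le C/m$. Moreover,
$\E|\hat\xi_{i,\bc}|^2=\E\tr(\bI-\Sigma_{i,\bc})$. So \eqref{eq:budget} yields
\[
\E\langle\xi_{I_t,\bC_t},\bX_t\rangle^2
\le1+\frac1S\sum_{i,\bc}\E|\hat\xi_{i,\bc}|^2\le1+\epsilon m.
\]
The gap of the played point is
$a(|\xi_{I_t,\bC_t}|-\langle\xi_{I_t,\bC_t},\bX_t\rangle)$. It is therefore at
least $a\sqrt m/4$, except with probability $C(\epsilon+1/m)$.

Choose $\epsilon$ and $m_0$ so that this probability is at most $c_1/2$. Call a
round costly if $\Delta_{I_t}\ge c_1\tau$ and the played point has gap at least
$a\sqrt m/4$. Each round is costly with probability at least $c_1/2$. So, with
probability at least $c_1/4$, at least $c_1T/4$ rounds are costly. All costly
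rounds belong to the one suboptimal pair. Since
$\tau=\sigma\sqrt{\epsilon m/T}$ and $Ta\sqrt m=\sigma m\sqrt{\epsilon ST}$,
part (a) follows.

\subsection{GP-UCB agents}

Let $f_i(1,\bc)=a\xi_{i,\bc}$ and $f_i(2,\bc)=a\eta_i/4$. All $\xi_{i,\bc}$ and
$\eta_i$ are independent standard Gaussian variables, and
$a^2=\sigma^2S/(128T\log S)$. Consider auxiliary trajectories, with the same
contexts and noise, in which each agent plays action $1$ for $T$ visits. Let
$\mathcal D$ be the event that, for both pairs:
\begin{enumerate}
\item[(i)] each context occurs at most $2T/S$ times;
\item[(ii)] every posterior mean of every $f_i(1,\bc)$ stays in $[-a/4,a/4]$;
\item[(iii)] $S^{-1}\sum_{\bc}\max\{\xi_{i,\bc},0\}\le1/2$.
\end{enumerate}
By a Chernoff bound and $T\ge S^2$, (i) fails with probability at most
$2Se^{-S/3}$. As a function of the number $k\le2T/S$ of observations at $\bc$,
the posterior mean is a Gaussian martingale with variance at most
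$a^4k/\sigma^2\le a^2/(64\log S)$. It leaves $[-a/4,a/4]$ with probability at
most $2S^{-2}$, and there are $2S$ such martingales. Condition (iii) fails with
probability at most $C/S$, because the summands have mean $(2\pi)^{-1/2}<1/2$.
So $\PP(\mathcal D)\ge1/2$ for large $S$.

On $\mathcal D$, the posterior standard deviation of action $1$ always exceeds
$a/2$. Its score thus exceeds $\sqrt{\beta_j}\,a/2-a/4\ge\sqrt{\beta_j}\,a/4$,
which is the score of the untried action $2$. By induction, GP-UCB follows the
auxiliary trajectories.

Let $\hat\imath$ be the pair that the meta-learner visits most often when fed
these trajectories. Both $\hat\imath$ and $\mathcal D$ are independent of
$(\eta_1,\eta_2)$. With probability at least $c$, we therefore have
$\mathcal D$, $\eta_{\hat\imath}\le0$ and $\eta_{3-\hat\imath}\ge3$. In that
case $\mu_{\hat\imath}\le a/2$ and $\mu_{3-\hat\imath}\ge3a/4$. Hence
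$\Delta_{\hat\imath}\ge a/4$ and $N_{\hat\imath}(T)\ge T/2$, which proves part
(b).

\subsection{The frequentist setting}

Take actions $x\in\{-1,1\}$ and the kernel $xx'\mathbf 1\{\bc=\bc'\}$. The
function $f_i(x,\bc)=x\theta_{i,\bc}$ has norm $|\theta_i|$ and value
$S^{-1}\sum_{\bc}|\theta_{i,\bc}|$. Let $J=2\lceil\log_2S\rceil$. By
\citet[Lemma~1]{cailow} and Bernstein's theorem on the approximation of $|u|$,
there are laws $\Pi_0,\Pi_1$ on $[-1,1]$ with the same moments up to order $J$,
whose mean absolute values satisfy $M_1-M_0\ge c/J$.

Set $a^2=\sigma^2S/(8T)$ and $\theta_{2,\bc}=a(M_0+M_1)/2$ for all $\bc$. Under
hypothesis $r\in\{0,1\}$, let $\theta_{1,\bc}=aU_{\bc}$, with the $U_{\bc}$ iid
of law $\Pi_r$. Both functions have norm at most $a\sqrt S\le1$.

Multiplying a reward from pair $1$ by the chosen action gives $\theta_{1,\bc}$
plus $\mathcal N(0,\sigma^2)$ noise, whatever the action. So the interaction can
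be simulated from $T$ iid contexts with such observations, together with
randomness whose law does not depend on $r$. Except with probability
$Se^{-S/3}$, each context occurs at most $2T/S$ times. Given such contexts, the
sufficient statistics are independent across $\bc$ and have laws
$\mathcal N(t_{\bc}U_{\bc},1)$ given $U_{\bc}$, with $t_{\bc}\le1/2$. Let
$p_0,p_1$ be the two mixture densities of one statistic, and let $\varphi$ be
the standard Gaussian density. Expanding in Hermite polynomials gives
\[
\Big(\int|p_1-p_0|\Big)^2\le\int\frac{(p_1-p_0)^2}{\varphi}
=\sum_{k>J}\frac{t_{\bc}^{2k}}{k!}\Big(\int u^k\,\dd(\Pi_1-\Pi_0)\Big)^2
\le4\cdot4^{-J}.
\]
Each context thus contributes at most $S^{-2}$ to the total variation distance.
The two laws of the interaction are within distance $1/S+Se^{-S/3}$. For large
$S$,
\[
\PP_0(N_1(T)\ge T/2)+\PP_1(N_2(T)\ge T/2)\ge3/4.
\]
By Chebyshev's inequality, $|\mu_1-aM_r|\le a(M_1-M_0)/4$ under hypothesis $r$,
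except with probability $CJ^2/S\le1/8$. In that case the suboptimal pair is pair
$1$ if $r=0$ and pair $2$ if $r=1$, and its gap is at least
$a(M_1-M_0)/4\ge ca/J$. So \eqref{eq:lower} holds with probability at least
$1/4$ under one of the two hypotheses. It therefore does so for some fixed
$\theta_1$, which proves part (c).\qed

\end{document}
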